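# An Approximation Scheme for Exception-Tolerant Abduction under Hidden-Cause Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exception-tolerant abduction asks for a rule, learned from examples, that holds often and is seldom accompanied by the failure of a given condition. Suppose that some k-DNF over n attributes holds with probability at least μ and has error rate at most ε. The published polynomial-time algorithms for arbitrary distributions may inflate this error by a power of $n^k$. We remove this loss when the attributes are generated by an unknown *hidden-cause model* of polynomial size and constant width. Examples include all mixtures of polynomially many product distributions and, for explanations that use unnegated attributes, all two-layer noisy-OR networks of polynomial size. For fixed k and γ > 0, our algorithm runs in time polynomial in n, 1/μ and 1/ε. It returns an explanation that holds with probability at least (1−γ)μ and has error rate at most (1+γ)ε. The explanation is a randomized rule rather than a k-DNF. The condition and its exceptions may be arbitrary, and the hidden model is never learned.

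## Introduction

A technician who wants to know why a machine stalls may consult the log of its warning lights. She might conclude that it stalls when one of several combinations of lights is on. This is an abductive inference, and it is useful even if it has exceptions: a loose cable may occasionally light up half of the panel while the machine runs perfectly well. Such exceptions also make the explanation hard to find. Each combination may be lit more often by the cable than by a real fault, so that none looks trustworthy alone although their disjunction is nearly always right.

Juba (2016) formulated this task in the style of PAC-learning. He gave an algorithm for k-DNF explanations whose error is within a factor $O(n^k)$ of the optimum. Zhang, Mathew, and Juba (2017) reduced the factor to $\tilde O(n^{k/2})$ by way of Partial Red-Blue Set Cover, and asked how much further it can be lowered. Chlamtáč, Makarychev, and Vakilian (2023) have since approximated that covering problem within roughly the cube root of the number of sets. Their exponent matches that of Awasthi, Blum, and Sheffet (2010) for agnostic learning of disjunctions. These results hold for every distribution, but they are informative only when the optimal error is polynomially small.

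The technician's data have additional structure, since the lights are driven by faults that she cannot see. Models with hidden causes are standard in diagnosis. One could try to fit such a model and then reason with it, but the fitting is itself difficult. Provable methods for noisy-OR networks need structural assumptions (Halpern and Sontag 2013; Arora et al. 2017), and statistical query algorithms cannot efficiently learn mixtures of many product distributions (Chen and Moitra 2019).

We show that the fitting can be skipped. Suppose that each literal allowed in an explanation is a union of polynomially many *causes*, each of which fixes a constant number of independent hidden variables. (Our definition of width below also admits some longer causes.) Then, for fixed k and γ, a polynomial-time algorithm achieves the approximation ratio 1+γ with a randomized explanation. The exponent of its running time does not depend on ε or μ, so the result covers both constant and polynomially small error rates. The algorithm is given only upper bounds on the size and width of the model.

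The algorithm solves a semidefinite relaxation in which every covered example chooses a term as its witness. We read a solution of this relaxation directly as a rule that can be applied to new examples. The rule's error is convex in the solution, and so it can be minimized. The difficulty is to show that a rule covering many training examples must also cover many new ones. We prove this by spreading each witness over the hidden states that share its cause. The hidden variables therefore occur only in the proof.

Earlier results for restricted distributions mostly use regression on a fixed basis of the observed attributes. They treat product distributions and small mixtures of them (Kalai et al. 2008; Blais, O'Donnell, and Wimmer 2010), symmetric distributions (Feldman and Kothari 2015), and certain graphical models (Chandrasekaran et al. 2026; Feng et al. 2026). Their guarantees are additive, and their running times are superpolynomial at polynomially small error.

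We borrow several ideas. Kanade and Thaler (2014) use one-sided approximation to control false positives. Bazzi (2009) and Razborov (2009) bound a DNF from below using functions supported on its terms. Resampling outside a witness is the method of second-moment proofs of the spread lemma (Mossel et al. 2022). Vadhan (2017) and Kothari and Livni (2018) showed that an efficient certificate against fitting random labels yields a learner. Our contribution is a single relaxation that loses only a factor 1+γ on every model of bounded size and width, without access to the hidden variables.

## The Distributional Red-Blue Set Cover Problem

We first study a covering problem whose elements are given by samples. Abduction will follow as a special case in the next section.

### Statement of the Distributional Red-Blue Set Cover Problem

We are given d efficiently computable Boolean functions on $\{0,1\}^n$, called *terms*. A *union* is the OR of some of them. We can sample a *blue* probability distribution P. We can also sample a *red* measure Q of total mass at most 1, where a draw returns x with probability Q(x) and returns nothing with the remaining probability.

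A *rule* is a function $h:\{0,1\}^n\to[0,1]$, understood to accept x with probability h(x). Write $P(h)=\sum_xP(x)h(x)$, and define Q(h) likewise. Given a target $\mu\in(0,1]$ that some union attains, put
$$\varepsilon^*=\min\{Q(h)/P(h): h\text{ is a union and }P(h)\ge\mu\}.$$
We seek a rule with P(h) nearly μ and with Q(h)/P(h) not much larger than $\varepsilon^*$.

We will make an assumption about P only. Let $\xi=(\xi_1,\xi_2,\dots)$ consist of independent *hidden variables*, and let $x(\xi)\in\{0,1\}^n$ be a function of them. A *cause* z is a partial assignment of positive probability to a set T(z) of hidden variables. We write ξ ∈ z if ξ extends z. The *width* of z is
$$\sum_{i\in T(z)}\Pr[\xi_i\ne z_i].$$
This is at most |T(z)|, and also at most ln(1/Pr[z]).

We call the distribution of x(ξ) a *hidden-cause model of size N and width w* for the given terms if the following hold.

1. There are at most N hidden variables, each with at most N values.
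2. For each term t, the event t(x(ξ)) = 1 is a union of at most N causes, each of width at most w.

We take N ≥ 2 and w ≥ 1. The probabilities of the values are arbitrary, and one hidden variable may affect every term.

### An algorithm for Distributional Red-Blue Set Cover

Our main tool is the next theorem. For a hidden state ξ in a cause z, it supplies a low-degree substitute $\psi_{z,\xi}$ for the point mass at ξ that vanishes outside z. It also bounds the effect of using many such substitutes together. For a quadratic form A and a vector-valued function G, we write A(G) for the sum of A over the coordinates of G.

**Theorem 1** *Let $\kappa\in(0,1]$, and let b be a positive integer with $b\ge 64w(1+\ln b)^2/\kappa^2$. For every ξ of positive probability there is a positive semidefinite quadratic form $A_\xi$ on real functions of the hidden variables, and for every cause $z\ni\xi$ of width at most w there is a real function $\psi_{z,\xi}$, such that:*

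*(a) $\psi_{z,\xi}$ is the indicator of z times a sum of functions of at most b variables each, and $\mathbb E[\psi_{z,\xi}]=1$.*

*(b) $\mathbb E_\xi[A_\xi(g)]\le \mathbb E[g^2]$ for every g.*

*(c) If $z_1,\dots,z_r\ni\xi$ have width at most w, the vectors $v_1,\dots,v_r$ are pairwise orthogonal, and G takes values in the same Euclidean space, then*
$$\sum_{i=1}^r\big\langle v_i,\mathbb E[\psi_{z_i,\xi}\,G]\big\rangle\le(1+\kappa)\Big(\sum_{i=1}^r\|v_i\|^2\Big)^{1/2}A_\xi(G)^{1/2}.$$

The proof appears in the appendix. We now describe the relaxation. Given blue examples $x^{(1)},\dots,x^{(m)}$, let
$$I=\{(j,t):t(x^{(j)})=1\},\qquad I(x)=\{(j,t)\in I:t(x)=1\}.$$
The index (j,t) stands for the statement that t is the witness of example j. A symmetric matrix $X\in\mathbb R^{I\times I}$ with diagonal y is *admissible* if
$$X\succeq yy^{\mathsf T}\qquad\text{and}\qquad X_{(j,t),(j,t')}=0\ \text{ whenever } t\ne t'.$$
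These are the constraints of the Lovász theta body. By taking a Schur complement, they say that X is the Gram matrix of vectors $v_{j,t}$ that satisfy, for some unit vector $v_0$,
$$\langle v_{j,t},v_0\rangle=\|v_{j,t}\|^2,\qquad \langle v_{j,t},v_{j,t'}\rangle=0\quad(t\neq t').\tag{1}$$
In particular, the admissible matrices form a convex set. The vector $Y=\sum_tv_{j,t}$ has $\|Y\|^2=\langle Y,v_0\rangle\le\|Y\|$, and so
$$\sum_t\|v_{j,t}\|^2\le1\quad\text{for each }j.\tag{2}$$
We may thus regard tr(X)/m as the fraction of the sample that X covers.

Each admissible X defines a rule
$$h_X(x)=\max_a\big(2a^{\mathsf T}y-a^{\mathsf T}Xa-\|a\|^2\big),\tag{3}$$
where a ranges over real vectors supported on I(x). It can be evaluated by solving one linear system. Geometrically, it measures how well $v_0$ can be reached using the vectors of the terms that x satisfies. It is a regularized form of a monotone span program (Karchmer and Wigderson 1993).

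**Algorithm 1** Span Cover

**Input:** d terms; samplers for P and Q; bounds N and w; $\mu,\varepsilon,\delta\in(0,1]$; $\gamma\in(0,1/3]$

**Output:** a rule h

**Procedure:**

1. Set κ = γ/20 and η = κμ. Let b be the least integer allowed by Theorem 1, and set $M=dN^{3b+1}$.
2. Draw $m=\lceil 2M^4\eta^{-4}\ln(16M^2/\delta)\rceil$ blue examples.
3. Make $m'=\Theta\big((md/\eta\varepsilon)^2\log(md/\eta\varepsilon\delta)\big)$ red draws. Let $\hat Q$ give mass 1/m′ to each point returned.
4. Minimize $\hat Q(h_X)$, to within ηε, over admissible X with tr(X) ≥ (1−2κ)μm.
5. Return $h_X$.

We start with the properties of (3) that require no model.

**Lemma 2** *For each x, the value $h_X(x)$ lies in [0,1], is convex in the admissible matrix X, and is 3-Lipschitz in the Frobenius norm. For every union $h^*$ and every λ ∈ [0,1], there is an admissible X with $\operatorname{tr}(X)=\lambda\sum_jh^*(x^{(j)})$ and $h_X\le\lambda h^*$ everywhere.*

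**Proof of Lemma 2:** Taking a = 0 shows that $h_X\ge0$. Admissibility gives
$$2a^{\mathsf T}y-a^{\mathsf T}Xa\le2a^{\mathsf T}y-(a^{\mathsf T}y)^2\le1.$$
Hence $h_X\le1$, and the maximum in (3) may be restricted to ‖a‖ ≤ 1. For each such a the objective is affine and 3-Lipschitz in X. The maximum is therefore convex and 3-Lipschitz.

For each example covered by $h^*$, choose one term of $h^*$ that it satisfies. Let $u\in\{0,1\}^I$ indicate these choices. Then $X=\lambda uu^{\mathsf T}$ is admissible and has the stated trace. The objective in (3) is at most $\lambda(2a^{\mathsf T}u-(a^{\mathsf T}u)^2)\le\lambda$. If $h^*(x)=0$, then u vanishes on I(x), so $h_X(x)=0$. ∎

The next lemma says that no admissible matrix can substantially overstate its coverage.

**Lemma 3** *Suppose P is within total variation distance η of a hidden-cause model of size N and width w. With probability at least 1−δ/4 over the blue sample of Algorithm 1, every admissible X satisfies*
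$$P(h_X)\ge(1-4\kappa)\frac{\operatorname{tr}(X)}m-5\eta.$$

**Proof of Lemma 3:** Couple each $x^{(j)}$ with a hidden state $\xi^{(j)}$ drawn from the model, independently over j, so that $x^{(j)}=x(\xi^{(j)})$ with probability at least 1−η.

We first find an event that does not depend on X. Let V be spanned by the products of the indicator of one of the model's causes with the indicator of an assignment to at most b variables. Then
$$\dim V\le dN(N^2+1)^b\le M.$$
Restrict $A_\xi$ to V, and write it as a matrix in a basis that is orthonormal for $\mathbb E[gg']$. Call ξ *tame* if this matrix has trace at most M/η. By Theorem 1(b) and Markov's inequality, ξ is tame with probability at least 1−η.

The random matrix $A_\xi\cdot\mathbf 1[\xi\text{ is tame}]$ has entries in [−M/η, M/η], and its expectation is at most the identity. By Hoeffding's inequality, the sample average of a given entry differs from its expectation by more than η/M with probability at most
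$$2\exp(-m\eta^4/2M^4)\le\delta/(8M^2).$$
So with probability at least 1−δ/8, the average matrix is within η ≤ κ of its expectation in operator norm.

Call j *good* if $\xi^{(j)}$ is tame and $x^{(j)}=x(\xi^{(j)})$. By Hoeffding's inequality again, at most 3ηm indices fail to be good, except with probability δ/8. We assume from now on that both events occur. In particular,
$$\frac1m\sum_{j\text{ good}}A_{\xi^{(j)}}(g)\le(1+\kappa)\,\mathbb E[g^2]\qquad\text{for all }g\in V.\tag{4}$$

Now let X be admissible, with vectors as in (1). For each (j,t) ∈ I with j good, choose a cause z of t that contains $\xi^{(j)}$, and put $\psi_{j,t}=\psi_{z,\xi^{(j)}}\in V$. All sums below run over these pairs. For a fresh hidden state ζ, define
$$a_{j,t}(\zeta)=\frac{\psi_{j,t}(\zeta)}m,\qquad H(\zeta)=\sum_{j,t}a_{j,t}(\zeta)\,v_{j,t},\qquad s=\frac1m\sum_{j,t}\|v_{j,t}\|^2.$$
The remaining coordinates of a(ζ) are zero. By (2), we have s ≥ tr(X)/m − 3η.

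If $a_{j,t}(\zeta)\ne0$, then ζ lies in a cause of t, and so x(ζ) satisfies t. Thus a(ζ) is supported on I(x(ζ)), and (3) gives
$$h_X(x(\zeta))\ge2\langle H(\zeta),v_0\rangle-\|H(\zeta)\|^2-\|a(\zeta)\|^2.\tag{5}$$
We bound the expectation of each of the three terms.

First, (1) and Theorem 1(a) give $\mathbb E\langle H,v_0\rangle=s$.

Second, apply Theorem 1(c) to each good j with G = H. The coordinates of H lie in V, so Cauchy–Schwarz and (4) yield
$$
\begin{aligned}
\mathbb E\|H\|^2&=\frac1m\sum_{j,t}\big\langle v_{j,t},\mathbb E[\psi_{j,t}H]\big\rangle\\
&\le(1+\kappa)\sqrt s\,\Big(\frac1m\sum_{j\text{ good}}A_{\xi^{(j)}}(H)\Big)^{1/2}\\
&\le(1+\kappa)^{3/2}\sqrt{s\,\mathbb E\|H\|^2}.
\end{aligned}
$$
Since κ ≤ 1/60, it follows that $\mathbb E\|H\|^2\le(1+\kappa)^3s\le(1+4\kappa)s$.

Third, apply Theorem 1(c) in dimension one, with r = 1, $v_1=1$ and $G=\psi_{j,t}$. Because $\xi^{(j)}$ is tame, we get
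$$\mathbb E[\psi_{j,t}^2]\le2\sqrt{(M/\eta)\,\mathbb E[\psi_{j,t}^2]},$$
and so $\mathbb E[\psi_{j,t}^2]\le4M/\eta$. There are at most md pairs, and hence $\mathbb E\|a\|^2\le4dM/(\eta m)\le\eta$.

Taking expectations in (5), the model gives $h_X$ mass at least (1−4κ)s − η. Since $h_X$ takes values in [0,1], passing from the model to P costs at most another η. Substituting the lower bound on s proves the lemma. ∎

**Theorem 4** *Algorithm 1 runs in time polynomial in n, d, $N^b$, 1/μ, 1/ε and log(1/δ), where $b=O\big((w/\gamma^2)\log^2(w/\gamma)\big)$. Its output h can be evaluated within the same bound. Put $\bar\varepsilon=\max(\varepsilon,\varepsilon^*)$. With probability at least 1−δ, the following hold.*

1. *For arbitrary P and Q, we have $Q(h)\le(1+3\kappa)\mu\bar\varepsilon$.*
2. *If P is within total variation distance γμ/20 of a hidden-cause model of size N and width w, then also $P(h)\ge(1-11\kappa)\mu$. Consequently $P(h)\ge(1-\gamma)\mu$ and $Q(h)/P(h)\le(1+\gamma)\bar\varepsilon$.*

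**Proof of Theorem 4:** Let $h^*$ attain $\varepsilon^*$, put $\lambda=\mu/P(h^*)$, and let $X^*$ be the matrix given by Lemma 2. Then $Q(h_{X^*})\le\varepsilon^*\mu$. By Hoeffding's inequality, $\operatorname{tr}(X^*)\ge(1-\kappa)\mu m$ except with probability δ/8. In that case $X^*$ is feasible in Step 4.

We check that this step is efficient. The matrix $X_0=\mathrm{Id}/(2|I|)$, with diagonal $y_0$, satisfies $X_0-y_0y_0^{\mathsf T}\succeq\mathrm{Id}/(4|I|)$. Within the space of symmetric matrices having the required zeros, the ball of radius 1/(12|I|) around $X_0$ is therefore admissible. By convexity, the feasible region contains the ball of radius κ/(12|I|) around $(1-\kappa)X^*+\kappa X_0$. The region is bounded and is given by linear matrix inequalities. The objective is convex and Lipschitz, and the maximizers in (3) supply subgradients. The ellipsoid method thus finds a feasible point of the required accuracy in polynomial time (Grötschel, Lovász, and Schrijver 1988).

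Next, fix the blue sample. Admissible matrices have at most $(md)^2$ entries, all in [−1,1]. They have an (ηε/12)-net in the Frobenius norm whose size has logarithm $O((md)^2\log(md/\eta\varepsilon))$. Apply Hoeffding's inequality with accuracy ηε/2 on this net, and then the Lipschitz bound of Lemma 2. Except with probability δ/2, we obtain
$$|Q(h_X)-\hat Q(h_X)|\le\eta\varepsilon\quad\text{for every admissible }X.$$
Hence $Q(h)\le Q(h_{X^*})+3\eta\varepsilon\le(1+3\kappa)\mu\bar\varepsilon$, which is the first claim.

Under the assumption of the second claim, Lemma 3 gives
$$P(h)\ge(1-4\kappa)(1-2\kappa)\mu-5\kappa\mu\ge(1-11\kappa)\mu.$$
Finally, (1+3κ)/(1−11κ) ≤ 1+γ for κ = γ/20 and γ ≤ 1/3. The failure probabilities sum to less than δ. ∎

The model is used only to show that P(h) is large, and P(h) can be estimated on held-out examples. A user who doubts the model can therefore check the result. Whenever P(h) ≥ (1−11κ)μ, the first claim already implies the ratio 1+γ.

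It is also necessary to allow rules other than unions, unless NP ⊆ BPP. The uniform distribution on the blue elements of an explicit Red-Blue Set Cover instance is a model of width 1 with a single hidden variable. Suppose an algorithm with the guarantee of Theorem 4 always returned a union. Running it logarithmically many times with μ = 1, each time on the uncovered blue elements, would approximate Red-Blue Set Cover within a logarithmic factor. This is NP-hard (Carr et al. 2000; Dinur and Safra 2004).

## Using Distributional Red-Blue Set Cover for Exception-Tolerant Abduction

We now apply Theorem 4 to the task of Juba (2016) and of Zhang, Mathew, and Juba (2017).

### Learning of exception-tolerant abduction

Examples are drawn from an unknown distribution D on $\{0,1\}^n$, and we can evaluate a Boolean condition c on each of them. We are given a set $\mathcal L$ of literals that explanations may use, a term size k, and a plausibility target μ. We assume that some k-DNF over $\mathcal L$ meets this target, and put
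$$\varepsilon^*=\min_{h}\ \Pr[c(x)=0\mid h(x)=1],$$
where h ranges over k-DNFs on $\mathcal L$ with Pr[h(x) = 1] ≥ μ.

We depart from the original task in allowing the returned explanation to be a randomized rule. It may depend only on the values of the literals in $\mathcal L$. Probabilities involving such a rule include its own coin toss.

### Analysis of Span Cover for learning abduction

We can now state our main result.

**Theorem 5** *Fix k, w and γ ∈ (0,1/3]. Suppose that the marginal of D on the attributes of $\mathcal L$ is within total variation distance γμ/20 of a hidden-cause model of size N and width w for the literals in $\mathcal L$. Let c be arbitrary. Given N, μ, ε and δ, we can find in time polynomial in n, N, 1/μ, 1/ε and log(1/δ) a randomized rule h such that, with probability at least 1−δ:*

1. ***Plausibility.*** *Pr[h accepts x] ≥ (1−γ)μ.*
2. ***Entailment.*** *$\Pr[c(x)=0\mid h\text{ accepts }x]\le(1+\gamma)\max(\varepsilon,\varepsilon^*)$.*

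**Proof of Theorem 5:** Take as terms the conjunctions of at most k literals from $\mathcal L$, so that $d\le(2n+1)^k$. Such a term holds exactly when each of its literals has a cause that holds. A consistent choice of these causes is itself a cause, of width at most kw. The model therefore has size $N^k$ and width kw for the terms.

Let P be the marginal of D on the attributes of $\mathcal L$. To sample Q, draw an example from D and return its restriction to those attributes if c is false on it. For any rule h, the plausibility is P(h) and the error rate is Q(h)/P(h). Theorem 4 now gives both conclusions. Its parameter b depends only on k, w and γ. ∎

One can instead take P to be the distribution of the examples on which c is true. Theorem 4 then bounds recall and the ratio of false to true positives. In that version only the positive examples need a model.

**Corollary 6** *For fixed k, γ and r, the guarantees of Theorem 5 can be achieved in time polynomial in n, K, 1/μ, 1/ε and log(1/δ) when the attributes of $\mathcal L$ follow any of these unknown models:*

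1. *a mixture of K product distributions;*
2. *a Bayesian network with at most K nodes, hidden or observed, each having at most K states, in which every observed node has at most r ancestors;*
3. *a two-layer noisy-OR network with K independent hidden diseases and arbitrary edges and weights, provided that $\mathcal L$ contains only unnegated attributes.*

**Proof of Corollary 6:** For a mixture, let one hidden variable select the component. Add an independent bit for each pair of a component and an attribute. A literal is then a union of at most K causes, each on two variables.

For a Bayesian network, delete the hidden nodes that have no observed descendant. For each remaining node and each configuration of its parents, let an independent variable give the node's value in that configuration. There are at most $K^{r+1}$ such variables. Fixing the values of an observed node and its ancestors amounts to fixing at most r+1 of them. Each literal is thus a union of at most $K^r$ causes of width at most r+1.

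In a noisy-OR network, $x_i=\bigvee_e(\xi_e\wedge\xi_{e,i})$, where the disease bits $\xi_e$ and the edge bits $\xi_{e,i}$ are independent. A leak is one further disease that is always present. Each unnegated attribute is a union of at most K+1 causes on two variables. ∎

### A toy example

A small calculation shows why the relaxation cannot memorize its sample. Let the terms be n independent attributes, each true with probability p. Suppose for simplicity that each is true in exactly pm of the m blue examples.

Take any admissible X, and put s = tr(X)/m and $f_t=\frac1m\sum_jv_{j,t}$. We spread each witness evenly over all points that satisfy its term, which gives
$$H(x)=\sum_t\frac{x_t}{p}\,f_t.$$
Then $\mathbb E\langle H,v_0\rangle=s$, and by independence
$$\mathbb E\|H\|^2=\Big\|\sum_tf_t\Big\|^2+\frac{1-p}p\sum_t\|f_t\|^2.$$
The first summand is at most s, because the witnesses of a single example are orthogonal. The second is at most s by Cauchy–Schwarz, because each term occurs in only pm examples. Using the coefficients of H/2 in (3), we find that
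$$P(h_X)\ge\frac s2-\frac n{4m}.$$
So X truly covers about half of what it claims, however large n is, once m is large enough. Theorem 1 improves the factor 1/2 to nearly 1 by retaining some low-degree information about the rest of each example.

## Conclusions and Open Problems

For attributes generated by hidden-cause models of polynomial size and constant width, exception-tolerant abduction has a polynomial-time approximation scheme with randomized explanations. This needs neither a learned model nor any assumption on the exceptions.

We have not settled the question for arbitrary distributions. There we do not know whether a ratio of $n^{\alpha}$ is attainable in polynomial time for every α > 0. The first claim of Theorem 4 reduces the analysis of our algorithm to one question: how far can $P(h_X)$ fall below tr(X)/m?

Our running time is also impractical, since its exponent grows like $w/\gamma^2$ up to logarithmic factors. For logarithmic width it is only quasi-polynomial. It would be interesting to know which ratios polynomial time permits in that case, and whether negated attributes of noisy-OR networks can be handled.

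## Appendix: Analysis of the Spreading Functions

We prove Theorem 1. Discard values of probability zero and variables that are constant. Write $p_i(\cdot)$ for the distribution of $\xi_i$.

We first need a slowly varying cutoff. We obtain it by the classical device of convolving boxes of decreasing lengths (Hörmander 1983, Section 1.3). For a function φ on the integers, let ∇φ(s) = φ(s−1) − φ(s).

**Lemma 7** *For b, w and κ as in Theorem 1, there is a function $\varphi:\mathbb Z\to[0,1]$ with φ(0) = 1 and φ(s) = 0 for s > b, such that for all integers j, s ≥ 0,*
$$\frac{(2w)^j}{j!}\binom sj\,|\nabla^j\varphi(s)|^2\le(\kappa/2)^{2j}.$$

**Proof:** For i ≥ 1, put
$$\ell_i=\Big\lceil\frac{4\sqrt{2w(b+i)}}{\kappa i}\Big\rceil.$$
Since $b\ge64w/\kappa^2$, we have $\ell_i=1$ for i ≥ b. For i < b we have $\ell_i-1\le8\sqrt{wb}/(\kappa i)$. Therefore
$$\sum_i(\ell_i-1)\le\frac{8\sqrt{wb}\,(1+\ln b)}\kappa\le b.$$
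Let the $U_i$ be independent and uniform on $\{0,\dots,\ell_i-1\}$, and set $\varphi(s)=\Pr[\sum_iU_i\ge s]$. Then φ(0) = 1, and φ vanishes above b.

The function φ is a step function convolved with the mass functions of the $U_i$. Applying ∇ to the i-th mass function gives a sequence of $\ell_1$-norm $2/\ell_i$. Placing one difference on each of the first j factors shows that $|\nabla^j\varphi|\le\prod_{i\le j}2/\ell_i$.

For s > b+j we have $\nabla^j\varphi(s)=0$. For the other s we have $\binom sj\le\prod_{i\le j}(b+i)/i$. The expression in the lemma is thus at most
$$\prod_{i\le j}\frac{8w(b+i)}{i^2\ell_i^2}\le(\kappa/2)^{2j}.\qquad∎$$

Let $E_i$ denote averaging over the i-th variable, and put $u_i(\xi)=1-p_i(\xi_i)>0$.

**Lemma 8** *If $E_if=0$ for every i ∈ S, then $\mathbb E\big[f^2/\prod_{i\in S}u_i\big]\le2^{|S|}\,\mathbb E[f^2]$.*

**Proof:** For a function g of the i-th variable,
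$$\operatorname{Var}(g)=\frac12\sum_{\alpha\ne\beta}p_i(\alpha)p_i(\beta)\big(g(\alpha)-g(\beta)\big)^2\le2\,\mathbb E[u_ig^2].$$
So the operator $(\mathrm{Id}-E_i)u_i^{-1/2}$ has norm at most $\sqrt2$, and so does its adjoint $u_i^{-1/2}(\mathrm{Id}-E_i)$. These adjoints act on different variables for different i. Their product over i ∈ S sends f to $f\prod_{i\in S}u_i^{-1/2}$. ∎

**Proof of Theorem 1:** We use the orthogonal decomposition $g=\sum_Rg^R$ of Efron and Stein (1981), where
$$g^R=\prod_{i\in R}(\mathrm{Id}-E_i)\prod_{i\notin R}E_i\;g.$$
Fix ξ, and let $\Delta_i(\zeta)=\mathbf 1[\zeta_i=\xi_i]/p_i(\xi_i)$. Then $g^R(\xi)=\mathbb E\big[g\prod_{i\in R}(\Delta_i-1)\big]$.

For a cause z ∋ ξ with T = T(z), define
$$
\begin{aligned}
\psi_{z,\xi}&=\sum_R\varphi(|R\setminus T|)\prod_{i\in R}(\Delta_i-1)\\
&=\prod_{i\in T}\Delta_i\;\sum_{R:\,R\cap T=\emptyset}\varphi(|R|)\prod_{i\in R}(\Delta_i-1).
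\end{aligned}
$$
The product $\prod_{i\in T}\Delta_i$ is a multiple of the indicator of z. Only sets with |R| ≤ b contribute to the last sum, and the mean of $\psi_{z,\xi}$ is φ(0) = 1. This proves (a).

The binomial theorem gives $\varphi(s-q)=\sum_j\binom qj\nabla^j\varphi(s)$ for q ≥ 0. Taking s = |R| and q = |R∩T|, we obtain
$$\mathbb E[\psi_{z,\xi}\,g]=\sum_{S\subseteq T}g_S(\xi),\qquad\text{where}\quad g_S=\sum_{R\supseteq S}\nabla^{|S|}\varphi(|R|)\,g^R.\tag{6}$$
The functions $g_S$ do not depend on the cause. Define
$$\omega_S(\xi)=\Big(\frac\kappa{2w}\Big)^{|S|}|S|!\prod_{i\in S}u_i(\xi),\qquad A_\xi(g)=\frac1{1+\kappa}\sum_S\frac{g_S(\xi)^2}{\omega_S(\xi)}.$$

For (b), note that $E_ig_S=0$ for every i ∈ S. By Lemma 8, orthogonality and Lemma 7,
$$
\begin{aligned}
\sum_{|S|=j}\mathbb E\Big[\frac{g_S^2}{\omega_S}\Big]
&\le\Big(\frac2\kappa\Big)^j\frac{(2w)^j}{j!}\sum_R\binom{|R|}j\,\big|\nabla^j\varphi(|R|)\big|^2\,\mathbb E[(g^R)^2]\\
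&\le(\kappa/2)^j\,\mathbb E[g^2].
\end{aligned}
$$
Summing over j proves (b), since $\sum_j(\kappa/2)^j\le1+\kappa$.

For (c), let z ∋ ξ have width at most w. Then $\sum_{i\in T(z)}u_i(\xi)\le w$. The products of the $u_i(\xi)$ over the j-element subsets of T(z) therefore sum to at most $w^j/j!$, and so
$$\sum_{S\subseteq T(z)}\omega_S(\xi)\le1+\kappa.\tag{7}$$
Let $v_S$ be the sum of those $v_i$ for which $S\subseteq T(z_i)$. Orthogonality of the $v_i$ and (7) give
$$\sum_S\omega_S(\xi)\,\|v_S\|^2\le(1+\kappa)\sum_i\|v_i\|^2.$$
Apply (6) to each coordinate of G. The left side of (c) becomes $\sum_S\langle v_S,G_S(\xi)\rangle$, which by Cauchy–Schwarz is at most
$$\Big(\sum_S\omega_S(\xi)\|v_S\|^2\Big)^{1/2}\Big(\sum_S\frac{\|G_S(\xi)\|^2}{\omega_S(\xi)}\Big)^{1/2}\le(1+\kappa)\Big(\sum_i\|v_i\|^2\Big)^{1/2}A_\xi(G)^{1/2}.\qquad∎$$
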